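# Six points suffice to trap a sigmoid network

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent on a neural network can stop at a local minimum far worse than the best fit, and it is natural to ask how little data this takes. Świrszcz, Czarnecki and Pascanu found ten labelled points on which the cross-entropy loss of the 2-2-1 sigmoid network has a suboptimal local minimum with positive definite Hessian. They conjectured that ten points are necessary. We prove that the exact number is six. For every one-hidden-layer architecture with $d\ge2$ inputs and $h\ge2$ hidden units, we show that the corresponding number lies between $\max(d,h)+2$ and $\max(d,h)+6$. In all our examples, the same network can make the loss arbitrarily small.

## 1 Introduction

A theorem guaranteeing successful training must exclude every dataset on which training can get stuck. Small datasets of this kind show which assumptions cannot be avoided. The most serious obstacle is a *non-degenerate* local minimum, meaning a critical point with finite weights and positive definite Hessian. Such a point attracts the gradient flow from a whole neighbourhood, and it survives small perturbations of the inputs.

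Let $\sigma(z)=(1+e^{-z})^{-1}$. The $d$-$h$-1 network outputs $\sigma(f(x))$. For inputs $x_i\in\mathbb R^d$ and labels $y_i\in\{0,1\}$, its logit and its cross-entropy loss are
$$f(x)=c+\sum_{j=1}^h v_j\,\sigma(w_j\cdot x+b_j),\qquad \mathcal L=\sum_{i=1}^N\Big(\log(1+e^{f(x_i)})-y_if(x_i)\Big).$$
Let $N(d,h)$ be the least number of points for which $\mathcal L$ can have a non-degenerate local minimum that is not global.

Theorem 1 of Świrszcz et al. (2016) gives $N(2,2)\le10$, and the authors conjecture that no example with nine or fewer points exists. We prove that
$$N(2,2)=6$$
and that, for all $d,h\ge2$,
$$\max\{6,\ d+2,\ h+2\}\ \le\ N(d,h)\ \le\ \min\{d+h+2,\ \max(d,h)+6\}.$$
Section 3 gives the examples and Section 4 the lower bounds. No numerical computation is used, and all decimals in the proofs are exact.

## 2 Literature Review

Bad local minima of sigmoid models with squared loss go back to Sontag & Sussmann (1989). Auer et al. (1996) showed that a single neuron can have exponentially many. In the opposite direction, Hamey (1998) and Sprinkhuizen-Kuyper & Boers (1998) showed that the four XOR points give the 2-2-1 network no bad minimum at finite weights. Gori & Tesi (1992) and Poston et al. (1991) used rank arguments to exclude traps when there are enough inputs or hidden units. Our bounds $d+2$ and $h+2$ are versions of those arguments.

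Fukumizu & Amari (2000) obtained local minima by duplicating a hidden unit. Petzka & Sminchisescu (2018) extended this to deep networks, and Ding et al. (2026) classified the resulting critical points using a per-unit "inner Hessian". We use both duplication and the inner Hessian. Duplication alone never gives an isolated minimum, since output weight can be moved freely between the copies.

Yun et al. (2018) gave a three-point regression example with two hidden units, and Ding et al. (2019) gave examples of arbitrary width. These works use squared loss and choose real-valued targets. With binary labels that freedom is absent, because the logit and the label together determine the residual.

The closest earlier work is therefore the ten-point example of Świrszcz et al. (2016), whose Hessian was checked numerically. We borrow their idea of adjusting the data to make chosen weights critical. We know of no earlier determination of $N(2,2)$.

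## 3 Small examples of bad local minima

Coordinates of inputs and input weights are written as superscripts. Put
$$r_i=\sigma(f(x_i))-y_i\ne0,\qquad \omega_i=|r_i|(1-|r_i|),\qquad R(G)=\sum_i r_iG(x_i).$$
Write $\sigma_j,\sigma_j',\sigma_j''$ for $\sigma,\sigma',\sigma''$ evaluated at $w_j\cdot x+b_j$. If all $v_j\neq0$, the weights are critical exactly when
$$R(1)=R(\sigma_j)=R(\sigma_j'\xi)=0\quad\text{for all $j$ and all affine functions }\xi. \tag{1}$$
A variation of the weights consists of numbers $\dot c,\dot v_j$ and affine functions $\xi_j=\dot w_j\cdot x+\dot b_j$. Whenever all $R(\sigma_j'\xi_j)$ vanish, the Hessian in this direction is
$$\sum_i\omega_i\dot f(x_i)^2+\sum_jv_jR(\sigma_j''\xi_j^2),\qquad \dot f=\dot c+\sum_j(\dot v_j\sigma_j+v_j\sigma_j'\xi_j). \tag{2}$$

We use a standard consequence of Brouwer's theorem, which we call *persistence of zeros*. If continuous maps converge uniformly to a smooth map near a zero with invertible Jacobian, then they eventually have zeros converging to that zero.

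### 3.1 Six points for the 2-2-1 network

#### 3.1.1 Constructing the example

The example has three ingredients. A tight cluster of three points makes $R$ act as a second-order differential operator. Two distant points have opposite labels and nearly cancelling residuals, and each blocks an escape direction of one hidden unit. A sixth point, much farther away, acts as a constraint on the input weights. We begin with this last effect.

A *point at infinity* consists of a direction $a_k\in\mathbb R^d$, a label, and a pattern $(S_{kj})_j\in\{0,1\}^h$. It enters the loss with logit $c+\sum_jv_jS_{kj}$. Denote the resulting loss by $\mathcal L_\infty$. At such a point we set $\sigma_j=S_{kj}$ and $\sigma_j'=\sigma_j''=0$. We call $(k,j)$ a *contact* if $w_j\cdot a_k=0$.

**Definition 1.** Weights with all $v_j\ne0$ form a *trap* if the following hold.

- **(T1)** $S_{kj}=1$ when $w_j\cdot a_k>0$, and $S_{kj}=0$ when $w_j\cdot a_k<0$. At a contact, $S_{kj}=0$ if $r_kv_j>0$ and $S_{kj}=1$ otherwise. The directions in contact with any one unit are linearly independent.
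- **(T2)** On the linear subspace defined by the contact equations, $\mathcal L_\infty$ has zero gradient and positive definite Hessian.
- **(T3)** The multipliers in $\nabla_{w_j}\mathcal L_\infty=-\sum_k\mu_{kj}r_kv_ja_k$, where the sum is over contacts, are positive.

The next lemma adapts the usual analysis of penalty methods (Fiacco & McCormick, 1968).

**Lemma 1.** *Given a trap, replace each point at infinity by the ordinary point $Za_k$. For large $Z$ the loss $\mathcal L$ has a non-degenerate local minimum. As $Z\to\infty$, its position and value converge to those of the trap.*

*Proof.* For a contact $\alpha=(k,j)$, let $\epsilon_\alpha$ be the sign of $r_kv_j$ at the trap and put $t_\alpha=\epsilon_\alpha w_j\cdot a_k$. Complete these functions to linear coordinates $(\vartheta,t)$, with $c,v_j,b_j$ among the $\vartheta$.

The loss is a fixed smooth function of the weights and of the activations at the points $Za_k$. Near the trap, non-contact activations converge to their patterns exponentially fast, together with their derivatives. A contact activation equals $S_{kj}+\epsilon_\alpha\sigma(Zt_\alpha+\epsilon_\alpha b_j)$.

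Substitute $Zt_\alpha+\epsilon_\alpha b_j=\zeta_\alpha-\log Z$, with $\zeta$ bounded. At this argument each of $\sigma,\sigma',\sigma''$ is $(1+o(1))e^{\zeta_\alpha}/Z$. Hence, locally uniformly in $(\vartheta,\zeta)$,
$$\partial_\vartheta\mathcal L\to\partial_\vartheta\mathcal L_\infty(\vartheta,0),\qquad \partial_{t_\alpha}\mathcal L\to\partial_{t_\alpha}\mathcal L_\infty(\vartheta,0)+|r_kv_j|e^{\zeta_\alpha}.$$
The limit vanishes at the trap when $e^{\zeta_\alpha}=\mu_\alpha$. Its Jacobian there is block triangular and invertible. Persistence of zeros gives critical points of $\mathcal L$.

At these points, the $\vartheta\vartheta$ block of the Hessian converges to the positive definite matrix in (T2). The $\vartheta t$ block is bounded, and the $tt$ block is $Z\operatorname{diag}(\mu_\alpha|r_kv_j|)+o(Z)$. So the Hessian is positive definite for large $Z$. ∎

#### 3.1.2 The example

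Let $B$ be large, and set
$$\eta=Be^{-B},\quad \delta=\sqrt{3\eta},\quad s_1=\tfrac23,\quad s_2=\tfrac1{25},\quad m=46.08,\quad m'=37.44.$$
Define $p\in\mathbb R^2$ by $\sigma(p^j)=s_j$. We shall tune eight parameters $\Pi=(u,n,\zeta_1,\zeta_2,\lambda,\gamma)$ near the point $\Pi^*$ given by
$$u=(9,-5),\quad n=(57.24,-71),\quad e^{\zeta_1}=1.44,\quad e^{\zeta_2}=1.92,\quad\lambda=1.0224,\quad\gamma=-2.$$
Take the weights
$$w_1=(1,0),\quad w_2=(0,1),\quad b_1=b_2=0,\quad c=\gamma\eta,\quad v_1=-\log(m'\eta).$$
Let $\hat v_2=-(\log2+v_1s_1)/s_2$ and $\psi(x)=\sigma(v_1\sigma(x^1)+\hat v_2\sigma(x^2))$, so that $\psi(p)=1/3$. Put $q=n/2-3(\partial_u\psi(p))u$, which is $O(B)$. The dataset is:

| Point | Position | Label |
|---|---|---|
| $x_1$ | $p+\delta u$ | 0 |
| $x_2$ | $p-\delta u$ | 0 |
| $x_3$ | $p-\delta^2q$ | 1 |
| $x_4$ | $(-B+\zeta_1,\,-2B)$ | 0 |
| $x_5$ | $(-\lambda B,\,-B+\zeta_2)$ | 1 |
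| $x_6$ | at infinity, direction $(0,-1)$, pattern $(1,0)$ | 1 |

Finally, choose $v_2$ so that $r_1+r_2+r_3=m\eta$. This sum is increasing in $v_2$. At $\hat v_2$ it is $O(\eta B^2)$, and nearby its derivative is bounded away from zero. So $v_2$ is unique, depends continuously on $\Pi$, and equals $\hat v_2+O(\eta B^2)$. In particular,
$$v_1/B\to1,\qquad v_2/B\to-50/3,\qquad e^{c+v_1+v_2}=O(\eta^{15}). \tag{3}$$

For use in Section 3.2, we allow an extra term $E$ in the loss. It is any fixed finite sum of functions $\log(1+e^{c+\kappa v_1+v_2})$ with $\kappa\in[0,1]$.

**Proposition 1.** *For large $B$ there are parameters $\Pi_B\to\Pi^*$ for which these weights are critical for $\mathcal L_\infty+E$ on the subspace $\{w_1^2=0\}$. Moreover, for a constant $c_0>0$:*

- *(a) the Hessian of $\mathcal L_\infty$ on this subspace is at least $\eta^2I$;*
- *(b) $R(\sigma_1''\xi^2)\ge c_0\eta|\xi|^2$ for every affine function $\xi$ of $x^1$, where $|\xi|$ is the norm of its coefficients;*
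- *(c) $R(\sigma_1'x^2)\le-c_0\eta$.*

*Proof.* All estimates are uniform for $\Pi$ near $\Pi^*$.

**The residuals.** Taylor expansion gives $r_1+r_2\to2/3$ and
$$r_1-r_2=2\delta\,\partial_u\psi(p)+o(\delta),\qquad r_3=-\tfrac23+O(\eta B^2).$$
By the choice of $q$, it follows that $\sum_{i\le3}r_i(x_i-p)=\eta n+o(\eta)$. So, uniformly for $G$ bounded in $C^3$ near $p$,
$$\frac1\eta\sum_{i\le3}r_iG(x_i)=T(G)+o(1),\qquad T(G)=\partial_u^2G(p)+\partial_nG(p)+mG(p).$$
At the other points, $r_6/\eta\to-m'$ and
$$f(x_4)/\eta\to\gamma+e^{\zeta_1},\qquad f(x_5)/\eta\to\gamma-\tfrac{50}3e^{\zeta_2}.$$
Thus $r_4\to1/2$, $r_5\to-1/2$, and $r_4+r_5=(f(x_4)+f(x_5))/4+o(\eta)$.

**The gradient.** Writing $u=(u_1,u_2)$ and $n=(n_1,n_2)$, define
$$P_j(s)=u_j^2s(1-s)(1-2s)+n_js(1-s)+ms-m'\mathbf 1_{j=1},$$
$$F_{jk}=2u_ju_k(1-2s_j)+n_k.$$
Since $\lambda>1$, the first unit is negligible at $x_5$. Likewise, the second unit is negligible at $x_4$. The eight expressions in (1) that belong to our subspace therefore satisfy
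$$\begin{aligned}
R(1)/\eta&\to m-m'+\tfrac14\big(2\gamma+e^{\zeta_1}-\tfrac{50}3e^{\zeta_2}\big),\\
R(\sigma_j)/\eta&\to P_j(s_j),\\
R(\sigma_j')/\eta&\to s_j(1-s_j)P_j'(s_j),\\
R(\sigma_1'\cdot(x^1-p^1))/\eta&\to\tfrac29F_{11}-\tfrac12e^{\zeta_1},\\
R(\sigma_2'\cdot(x^1-p^1))/\eta&\to\tfrac{24}{625}F_{21}+\tfrac\lambda2e^{\zeta_2},\\
R(\sigma_2'\cdot(x^2-p^2))/\eta&\to\tfrac{24}{625}F_{22}+\tfrac12e^{\zeta_2}.
\end{aligned}$$
By (3), adding the gradient of $E$ does not change these limits. At $\Pi^*$ we have
$$P_1(s)=162(s-\tfrac23)^2(s-0.52),\qquad P_2(s)=50s(s-\tfrac1{25})^2,$$
$$F_{11}=3.24,\quad F_{12}=-41,\quad F_{21}=-25.56,\quad F_{22}=-25,$$
so all eight limits vanish.

The Jacobian in $\Pi$ is block triangular. The pair $(P_j(s_j),P_j'(s_j))$ is affine in $(u_j^2,n_j)$, with determinant $2s_j^2(1-s_j)^2\ne0$. The remaining equations determine $\zeta_1,\zeta_2,\lambda,\gamma$ in turn, each with nonzero derivative. Persistence of zeros gives $\Pi_B$.

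Claim (c) follows from $R(\sigma_1')=0$ and
$$R(\sigma_1'\cdot(x^2-p^2))/\eta\to\tfrac29F_{12}-e^{\zeta_1}<0.$$

**The Hessian.** Write a variation as
$$\dot c=B\kappa_0,\quad\dot v_j=B\kappa_j,\quad\xi_1=\beta_1+\alpha_1(x^1-p^1),\quad\xi_2=\beta_2+\alpha_2\cdot(x-p).$$
Take $(\kappa,\beta,\alpha)$ to be a unit vector, and let $\phi=\dot f/B$. By (2), the Hessian divided by $\eta B$ is
$$\begin{aligned}
&\frac B\eta\sum_i\omega_i\phi(x_i)^2+\frac{0.72+o(1)}B\,\xi_1(x_4)^2+\frac{16+o(1)}B\,\xi_2(x_5)^2\\
&\qquad+T(\sigma_1''\xi_1^2)-\tfrac{50}3T(\sigma_2''\xi_2^2)+o(1).
\end{aligned}\tag{4}$$
We claim that (4) is bounded below by a positive constant for large $B$. This implies (a).

Suppose not. Then there are $B\to\infty$ and convergent unit vectors along which (4) has nonpositive upper limit. Its second line is bounded, so each of the nonnegative terms in its first line is bounded. In the limit this has the following consequences.

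- The terms containing $\xi_1(x_4)$ and $\xi_2(x_5)$ give $\alpha_1=0$ and $\alpha_2\cdot(\lambda,1)=0$.
- The terms containing $\phi(x_4)$ and $\phi(x_6)$ give $\kappa_0=0$ and $\kappa_0+\kappa_1=0$. Here we use $\omega_6\sim m'\eta$.
- We have $\phi(p\pm\delta u)=o(\delta)$, which gives $\phi(p)=\partial_u\phi(p)=0$.

For the limiting vector, put $X_j=s_j(1-s_j)\beta_j$ and $U=\alpha_2\cdot u$. The last two equations read
$$X_1+0.04\kappa_2-\tfrac{50}3X_2=0,\qquad-3X_1-0.192\kappa_2+\tfrac{230}3X_2-0.64U=0.$$
Eliminating $\kappa_2$ gives
$$5X_2+0.96U=2.7X_1. \tag{5}$$
Since $(\lambda,1)$ is parallel to $(F_{21},F_{22})$, we also have $\alpha_2\cdot n=-2u_2(1-2s_2)U$. Using this and $P_j'(s_j)=0$, direct differentiation gives
$$T(\sigma_1''\xi_1^2)=P_1''(s_1)X_1^2=47.52X_1^2,$$
$$T(\sigma_2''\xi_2^2)=s_2\big[4(5X_2+0.96U)^2-1.92U^2\big].$$
By (5), the second line of (4) tends to
$$28.08X_1^2+1.28U^2.$$
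This must be nonpositive, so $X_1=U=0$, and then $X_2=\kappa_2=0$. Also $\alpha_2=0$, because it is orthogonal to both $u$ and $(\lambda,1)$. The limiting unit vector is zero, a contradiction.

Finally, for $|\xi_1|=1$,
$$R(\sigma_1''\xi_1^2)/\eta=T(\sigma_1''\xi_1^2)+(0.72+o(1))\,\xi_1(x_4)^2/B+o(1).$$
A nonpositive upper limit would force first $\alpha_1=0$ and then $47.52X_1^2\le0$. This is again impossible, which proves (b). ∎

**Theorem 1.** *There are six labelled points in the plane on which the loss of the 2-2-1 network has a non-degenerate local minimum of value greater than $3$, while $\inf\mathcal L=0$.*

*Proof.* Apply Proposition 1 with $E=0$. The only contact is between $x_6$ and the first unit. Since $r_6v_1<0$, (T1) holds. Criticality and claim (a) give (T2), and claim (c) gives (T3). As $B\to\infty$, the loss at the trap tends to
$$2\log\tfrac32+\log3+2\log2=3\log3>3.$$
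Fix a large $B$, and apply Lemma 1 with $x_6=(0,-Z)$ and $Z>B^2$ large.

For the infimum, let $u^\perp=(-u_2,u_1)$ and
$$\ell_1(x)=-\frac{x^1}{1.01B}-\frac{x^2}{B^2}-1,\qquad\ell_2(x)=u^\perp\cdot(x-p)-\eta. \tag{6}$$
Both functions are negative at $x_1,x_2,x_4$. The first is positive at $x_5$ and $x_6$. The second is positive at $x_3$, because $u^\perp\cdot n\to-352.8$. Hence the loss of $f=A(\sigma(A\ell_1)+\sigma(A\ell_2)-\frac12)$ tends to zero as $A\to\infty$. ∎

**Remark 1.** Both conclusions persist when the six inputs are moved slightly. Some activations in the example are close to $0$ or $1$, but all weights are finite, and the first layer is close to the identity matrix.

### 3.2 More units and more inputs

We now enlarge the example. By (3), points of label 0 at which the second unit outputs 1 have extremely small residuals. Such points can hold additional units in place while barely disturbing the original six.

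**Theorem 2.** *For all $d,h\ge2$, there is a dataset in $\mathbb R^d$ with at most $\min\{d+h+2,\ \max(d,h)+6\}$ points on which the loss of the $d$-$h$-1 network has a non-degenerate local minimum of value greater than $3$, while $\inf\mathcal L=0$.*

*Proof.* Let $D=d-2$. We split the first unit into $K$ *copies* and add $J=h-1-K$ *new units*. We also add $J$ *step points* and a family of *side points* indexed by a set $I$. All added points are at infinity and have label 0. There are two choices:

- **(A)** $K=1$ and $I=\{2,\dots,D+1\}$. This gives $d+h+2$ points in total.
- **(B)** For $d,h\ge3$, take $K=\min(d,h)-1$ and $I=\{0,\dots,D+1\}$. This gives $\max(d,h)+6$ points.

When $\min(d,h)=2$, choice (A) already gives the stated bound. We treat both choices together. Since $\mathcal L_\infty$ depends on the patterns but not on the directions, we can work in the plane until Step 4.

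**Step 1: the copies.** Number the copies $i=0,\dots,K-1$ and give each the output weight $v_1/K$. Each keeps the constraint $w^2=0$ and the pattern 1 at $x_6$. The second unit has pattern 1 at every added point. Copy $i$ has pattern 1 at every step point, and has pattern 1 at side point $k$ exactly when $k=i+1$.

The added points contribute a term $E$ of the allowed form, with $\kappa\in\{0,1/K,1\}$. Apply Proposition 1 to it. By symmetry between the copies, the split network is critical under its constraints. Each step point has residual $\rho=\sigma(c+v_1+v_2)=O(\eta^{15})$.

**Step 2: placing the new units.** Initially give each new unit output weight zero. New unit $l\in\{1,\dots,J\}$ has the pattern of copy 0, except that its pattern is 0 at step points $1,\dots,l$. If its input weights are $a(1,-\tau)$ and its bias is $b$, the derivative of the loss in its output weight is $g(a,b,\tau)-l\rho$, where
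$$g(a,b,\tau)=\sum_{i\le5}r_i\big[\sigma(a(x_i^1-\tau x_i^2)+b)-\sigma(x_i^1)\big].$$
At $(1,0,0)$, Proposition 1 gives
$$\nabla_{a,b}g=0,\qquad\nabla^2_{a,b}g\ge c_0\eta I,\qquad\partial_\tau g\ge c_0\eta.$$
Derivatives of $g$ of order at most three are $O(B^3)$. So both inequalities hold, with $c_0/2$ in place of $c_0$, within distance $\eta^2$ of this point.

For $0\le\tau\le\eta^4$, strong convexity gives a non-degenerate local minimiser of $g(\cdot,\cdot,\tau)$ within $O(B^2\tau/\eta)$ of $(1,0)$. Its value $\Gamma(\tau)$ satisfies $\Gamma(0)=0$ and $\Gamma'\ge c_0\eta/2$. Hence there are
$$0<\tau_1<\dots<\tau_J=O(\rho/\eta)\quad\text{with}\quad\Gamma(\tau_l)=l\rho.$$
Place new unit $l$ at the corresponding minimiser, and give step point $l$ the direction $(\tau_l,1)$. Then (T1) holds at $x_6$ and the step points as soon as the new output weights are positive. New unit $l$ is in contact with step point $l$.

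On the original six points, each new unit differs from the first unit by $O(\rho\eta^{-3})$.

**Step 3: non-degeneracy.** First hold the input weights and biases of the new units fixed, and vary their output weights by $\nu\in\mathbb R^J$. To any such variation of the network, associate a variation $\dot\theta$ of the 2-2-1 network. Its $\dot v_1$ is the total variation of the output weights of all copies and new units. Its first affine function is the mean $\bar\xi$ of the affine variations $\xi^{(i)}$ of the copies. Its other components are unchanged.

On the original six points, $\dot f$ differs from the variation produced by $\dot\theta$ by $O(\rho\eta^{-3}|\nu|)$. At step point $k$ it equals $\dot c+\dot v_1+\dot v_2-\sum_{l\ge k}\nu_l$. By (2) and Proposition 1(a), the Hessian is at least
$$\begin{aligned}
&\eta^2|\dot\theta|^2-C\rho\eta^{-4}|\dot\theta||\nu|+\rho\big(C^{-1}|\nu|^2-C|\dot\theta|^2\big)\\
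&\qquad+\frac{v_1}K\sum_iR\big(\sigma_1''\cdot(\xi^{(i)}-\bar\xi)^2\big)+\sum_{k\in I}\omega_k\dot f_k^2,
\end{aligned}$$
where $C$ is independent of $B$ and the last sum is over side points.

Since $\rho=o(\eta^{10})$, the first line is positive definite in $(\dot\theta,\nu)$. The second line is nonnegative by Proposition 1(b). If the total vanishes, then $\dot\theta=0$, $\nu=0$, and every $\xi^{(i)}=0$. In case (B), side point $i+1$ then forces the output variation of copy $i$ to vanish. In case (A) there is only one copy, so this is automatic. The Hessian is therefore positive definite.

Now fix a large $B$, and give every new unit a small output weight $\varepsilon>0$. Consider the criticality equations for $c$ and the $K+1$ old units, together with
$$\nabla_{a,b}\,\partial_{v_l}\mathcal L_\infty=0,\qquad\partial_{v_l}\mathcal L_\infty=0$$
for each new unit $l$, where $v_l$ is its output weight. The unknowns are the old weights and the triples $(a,b,\tau_l)$. At $\varepsilon=0$, the old equations do not involve these triples. The Jacobian is thus block triangular. It is invertible by the positivity just proved, together with $\nabla_{a,b}g=0$, $\nabla_{a,b}^2g>0$ and $\partial_\tau g>0$. The implicit function theorem gives a constrained critical point for small $\varepsilon$.

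At this point, the Hessian block of the variables $(a,b)$ of the new units is $\varepsilon$ times a positive definite matrix, up to $O(\varepsilon^2)$. Its coupling to the other variables is $O(\varepsilon)$. So the whole constrained Hessian is positive definite. The multipliers at $x_6$ and the step points are positive, by Proposition 1(c) and $\partial_\tau g>0$. If $d=2$, we have a trap.

**Step 4: the additional inputs.** Suppose $D\ge1$. Let $e_1,\dots,e_D$ be the standard basis of $\mathbb R^D$, and let $e_k=0$ for all other $k$. Put
$$\Delta_k=e_{k-1}-2e_k+e_{k+1},\qquad0\le k\le D+1.$$
The coordinates of $\sum_k\lambda_k\Delta_k$ are the second differences of the sequence $(\lambda_k)$. Hence for each $0\le i\le D$, the vectors $\Delta_k$ with $k\ne i,i+1$ form a basis, and
$$\sum_k\tfrac12(k-i)(k-i-1)\,\Delta_k=\mathbf 1, \tag{7}$$
where $\mathbf 1$ is the all-ones vector. The coefficients in (7) are positive on this basis.

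Extend all previous points and directions by zeros. Give the side points $k\in I$ the directions
$$a_0=(-1,B^2,\Delta_0),\qquad a_1=(1,B^2,\Delta_1),\qquad a_k=(0,0,\Delta_k)\quad(k\ge2).$$
Extend the input weights $(a,0)$ of copy $i$ to $a(1,0,e_1+\dots+e_i)$. Their product with $a_k$ is $a$ for $k=i+1$, is $-a$ for $k=i$, and is zero otherwise. Extend the input weights of the other units by zeros. Since $\tau_lB^2<1$, the new units have the same signs as copy 0 at the side points. The second unit has positive products for $k=0,1$ and contacts for $k\ge2$. Thus (T1) holds.

The side contacts of each unit are indexed by $\{0,\dots,D+1\}\setminus\{i,i+1\}$ for some $i$. They determine its last $D$ input weights from its first two. So the constrained problem is the one in Step 3, and (T2) holds. The side multipliers are zero.

Now move $x_5$ to $(x_5,t\mathbf 1)$, with $t>0$ small. The non-degenerate constrained minimum persists, as do (T1) and the positivity of the earlier multipliers. The last $D$ coordinates of $\nabla_{w_j}\mathcal L_\infty$ are now $t\,v_jr_5\sigma_j'(x_5)\mathbf 1$. Since $r_5<0$ and the side residuals are positive, (7) shows that every side multiplier is positive. We have a trap.

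In all cases, Lemma 1 gives a non-degenerate local minimum. Its value exceeds $3$ if we choose $B$ large, then $\varepsilon$ and $t$ small, and then $Z$ large.

**Step 5: the infimum.** Subtract $\varepsilon'\sum_{k=1}^D(D+1-k)^2x^{k+2}$ from both functions in (6), where $\varepsilon'>0$ is small. For large $Z$, the function $\ell_1$ is then negative at every point of label 0 and positive at $x_5,x_6$.

If $h=2$, we are in case (A) with no step points. Then $\ell_2$ is also negative at every point of label 0 and positive at $x_3$, and we finish as in Theorem 1.

If $h\ge3$, let one unit approximate the indicator of $\{\ell_1>0\}$. Let the difference of two more units approximate the indicator of a thin slab containing $x_3$ and no other data point. The sum of these indicators equals the label at every data point. Subtracting $1/2$ and scaling up sends the loss to zero. ∎

## 4 Too few points

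In this section we show that no dataset of five points can play the role of our example. The main step is that, on five points, every hidden unit has an indefinite inner Hessian.

We use the elementary fact that a nonzero linear combination of $1,z,e^{2z},e^{-2z}$ has at most three real zeros. Consequently, no nonzero signed measure supported on at most four points annihilates all four functions. On five given points, such a measure is unique up to scale.

**Lemma 2.** *Let $z_1,\dots,z_5$ be distinct real numbers. Let $a\in\mathbb R^5\setminus\{0\}$ satisfy $\sum_ia_iF(z_i)=0$ for $F=1,z,e^{2z},e^{-2z}$. Then the quadratic form $Q(\xi)=\sum_ia_i\tanh(z_i)\,\xi(z_i)^2$ on affine functions of $z$ takes both signs.*

*Proof.* **An integral formula.** Define
$$H(z)=\frac{\cosh(z-\kappa)}{\prod_i\sinh(z-z_i)},\qquad k(t)=H(t\pm\mathrm i\pi/2)=\frac{\sinh(t-\kappa)}{\prod_i\cosh(t-z_i)},$$
where $\kappa$ is the unique real number with $\int_{\mathbb R}k=0$. In the strip $|\operatorname{Im}z|\le\pi/2$, the function $H$ decays like $e^{-4|\operatorname{Re}z|}$. Its only poles there are simple poles at the $z_i$.

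Integrating $HF$ around the strip shows that the residues of $H$ annihilate $F=1,e^{\pm2z}$, by periodicity, and $F=z$, because $\int k=0$. After rescaling, we may take the $a_i$ to be these residues.

Next take $F=q\tanh$, where $q$ is a real polynomial of degree at most two. The poles at $\pm\mathrm i\pi/2$ contribute half residues, and $q(t+\mathrm i\pi/2)-q(t-\mathrm i\pi/2)=\mathrm i\pi q'(t)$. We obtain
$$-\sum_ia_iq(z_i)\tanh z_i=k(0)\operatorname{Re}q(\mathrm i\pi/2)+\frac12\,\mathrm{p.v.}\!\int k(t)q'(t)\coth t\,dt.$$
In the basis $1,z$, the matrix of $-Q$ is therefore
$$\begin{pmatrix}k(0)&I_0\\I_0&I_1\end{pmatrix},\qquad I_0=\frac12\,\mathrm{p.v.}\!\int k\coth,\qquad I_1=\int k\chi-\frac{\pi^2}4k(0),$$
where $\chi(t)=t\coth t$. We show that its determinant is negative.

**The determinant.** Reflecting the $z_i$ if necessary, assume $\kappa\le0$. If $\kappa=0$, then $k(0)=0$ and $I_0>0$, and we are done. Otherwise rescale so that $k(0)=1$, and put
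$$M=\int_0^\infty k,\qquad k_0(t)=e^{-t/M}.$$
The function $\log(k/k_0)$ is strictly concave on $(\kappa,\infty)$ and vanishes at $0$. Also $\int_0^\infty(k-k_0)=0$. So on $(0,\infty)$ the difference $k-k_0$ changes sign exactly once, from positive to negative. It also follows that $k\le k_0$ on $(-\infty,0]$. The single sign change gives
$$\int_0^\infty tk\le\int_0^\infty tk_0=M^2,\qquad\int_0^\infty(k-k_0)(\coth t-1)\ge0. \tag{8}$$

The function $\chi$ is even, increases with $|t|$, and satisfies $1\le\chi\le1+|t|$. Thus $\int_0^\infty k\chi\le M+M^2$. On the negative half-line $k\cdot(\chi-\chi(\kappa))\le0$, so $\int_{-\infty}^0k\chi\le-M\chi(\kappa)\le-M$. Hence
$$I_1\le M^2-\pi^2/4.$$
If $M\le1$, then $I_1<0$ and the determinant is negative. If $M>1$, then (8) and $k(-t)\le e^{t/M}$ give
$$\begin{aligned}
I_0&=M+\frac12\int_0^\infty(k(t)-k(-t))(\coth t-1)\,dt\\
&\ge M-\int_0^\infty\sinh(t/M)(\coth t-1)\,dt\\
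&=M-\sum_{j\ge1}\frac{2/M}{4j^2-M^{-2}}\ \ge\ M-\frac1M.
\end{aligned}$$
So $I_0^2>M^2-2>I_1$, and again the determinant is negative. ∎

**Theorem 3.** *Let $h\ge2$. If the loss of the $d$-$h$-1 network on $N$ labelled points has a strict local minimum, then $N\ge\max\{6,d+2,h+2\}$.*

*Proof.* At a strict local minimum, no continuous change of the weights can preserve all the logits. This has four consequences.

1. Every $v_j$ is nonzero.
2. The functions $1,\sigma_1,\dots,\sigma_h$ are linearly independent on the data.
3. The inputs affinely span $\mathbb R^d$.
4. Each unit takes at least three values on the data. Otherwise a change in its bias could be compensated by changing $v_j$ and $c$.

By (1), the nonzero vector $(r_i)$ is orthogonal to the $h+1$ vectors in item 2, so $N\ge h+2$. Also by (1), the vector $(r_i\sigma_1'(x_i))_i$ is a nonzero affine dependence among the inputs. With item 3, this gives $N\ge d+2$.

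Suppose $N\le5$. Fix $j$, and put $z_i=(w_j\cdot x_i+b_j)/2$ and $a_i=r_i/\cosh^2z_i\ne0$. Since $\sigma(2z)=(1+\tanh z)/2$, equations (1) imply that $a$ annihilates
$$\cosh^2z,\quad\sinh z\cosh z,\quad1,\quad z.$$
These functions span the same space as $1,z,e^{\pm2z}$.

If the $z_i$ took at most four values, the $a_i$ would sum to zero on each level set. Each level set would then contain at least two points. There would be at most two level sets, contrary to item 4. So $N=5$ and the $z_i$ are distinct.

Since $r_i\sigma_j''(x_i)=-\frac14a_i\tanh z_i$, Lemma 2 gives affine functions $\xi_j$ with
$$v_jR(\sigma_j''\xi_j^2)<0,\qquad j=1,2.$$
By (1), the five vectors $1,\sigma_1,\sigma_2,v_1\sigma_1'\xi_1,v_2\sigma_2'\xi_2$ lie in the four-dimensional space orthogonal to $(r_i)$. They satisfy a nontrivial linear relation, and by item 2 its last two coefficients $t_1,t_2$ are not both zero. This relation is a variation of the weights with $\dot f=0$ on the data. By (2), its Hessian is
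$$\sum_{j=1}^2t_j^2\,v_jR(\sigma_j''\xi_j^2)<0,$$
which contradicts local minimality. ∎

Combining the three theorems yields the announced result.

**Corollary 1.** *$N(2,2)=6$. For all $d,h\ge2$ we have $2\le N(d,h)-\max(d,h)\le6$, and the upper bound improves to $4$ when $\min(d,h)=2$.*

**Remark 2.** Theorem 3 needs strictness, as the constant-unit construction of Ding et al. (2019) shows. Take the points $-1,0,1$ on a line, with labels $0,1,0$. Choose $w_j=0$, $b_j<0$, $v_j>0$, and $c$ so that $f\equiv-\log2$. Every nearby logit $\tilde f$ is convex on $[-1,1]$. Since the loss is convex in the logits, it increases by at least $(\tilde f(-1)-2\tilde f(0)+\tilde f(1))/3\ge0$. This gives a flat family of bad minima at which the network ignores its input.

## 5 Discussion

Six points are exactly what is needed to give the 2-2-1 sigmoid network an isolated bad minimum at finite weights. Increasing the width or the input dimension raises this threshold only as fast as the elementary rank bounds require. In particular, a planar dataset with just four more points than hidden units can trap a network that is able to fit it arbitrarily well.

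For $(d,h)\ne(2,2)$, our upper and lower bounds differ by at most four, and the exact value remains open. The examples use widely separated length scales, and we have not computed explicit thresholds for $B$ and $Z$. They occupy open sets of datasets, but our arguments give no estimate of how often such datasets arise or how large the basins of attraction are.
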